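# Mean Reversion Governs the Polynomial-Time Rate of Drift Estimation from Independent Diffusion Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk bounds for neural drift estimators built from $N$ independent paths need no ergodicity, but they assume that training nearly solves a nonconvex problem. We study what can be computed when the dimension $d$ is large. The drift is $-\kappa x$ plus an unknown smooth nonlinearity acting on an unknown subspace of fixed dimension, and the paths are observed on $[0,T]$. For gradient nonlinearities and paths started at the origin, the minimax risk is essentially $d/N$ for every $\kappa\ge0$. For $\kappa>0$, we construct a polynomial-time estimator with risk essentially $(d/N)^\theta$, where
$$\theta=\min\{1-e^{-2\kappa T},\,1/2\}.$$
With at least two indices, we prove matching statistical query and low-degree lower bounds. If noisy sparse parity is hard, no algorithm that is efficient for every number of indices has an exponent above $2\theta$. In particular, without mean reversion such algorithms have no polynomial rate. The upper bound extends to non-gradient drifts, with $d^2\log^2d$ in place of $d$.

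## 1 Introduction

Consider the diffusion in $\mathbb R^d$
$$dX_t=\big(-\kappa X_t+f(X_t)\big)\,dt+dB_t,\qquad f(x)=U^\top g(Ux),\qquad t\in[0,T],\tag{1.1}$$
where $B$ is a standard Brownian motion and $\kappa\ge0$ is known. The unknowns are an $r\times d$ matrix $U$ with orthonormal rows and a link $g:\mathbb R^r\to\mathbb R^r$. The data are $N$ independent copies of $X$, recorded on a grid:
$$\big(X^{(n)}_{t_0},\dots,X^{(n)}_{t_M}\big),\quad 1\le n\le N,\qquad t_m=m\Delta,\quad \Delta=T/M.$$
We keep $r$ and $T$ fixed, let $d$ grow, and ask how accurately $f$ can be estimated in polynomial time.

### 1.1 Literature Review

Comte and Genon-Catalot (2020) and Denis et al. (2021) estimate scalar drifts from independent paths. Building on Schmidt-Hieber (2020) and Oga and Koike (2024), Zhao, Liu and Hoffmann (2025) prove that sparse ReLU networks estimate compositional drifts from such data with a dimension-free exponent. A main feature of their result is that it needs no ergodicity. Their bound contains a training error $\Psi$, which is assumed to be small, and its constants may depend on $d$. Their experiments use a drift of the form (1.1), up to $d=50$. The training error remains in the later bounds of Zhao, Fan and Liu (2026) and Noguchi and Ogihara (2026). Convex high-dimensional methods, such as that of Amorino et al. (2024), require a drift that is linear in its parameters.

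Computational limits are well studied for Gaussian multi-index regression, where they depend on an integer attached to the link (Damian et al. 2024; Bruna and Hsu 2025; Latourelle-Vigeant and Misiakiewicz 2026). Montanari and Vu (2025) study such limits for denoising drifts. On the hypercube, observing a trajectory can remove the parity barrier (Bshouty et al. 2005; Gaitonde et al. 2025; Cornacchia et al. 2026). To our knowledge, neither an efficient estimator with guarantees polynomial in $d$ nor a computational lower bound was known for (1.1).

We use several existing ideas. Integration by parts along loops, and the two fields it produces, come from the theory of reciprocal diffusions (Krener 1988; Roelly and Thieullen 2005). Spectral analysis of time-lagged covariances appears in Molgedey and Schuster (1994). Our lower bounds follow the hidden-subspace method of Diakonikolas et al. (2017) and use planar rotation symmetry as in Diakonikolas et al. (2020).

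### 1.2 Contribution and Organization of This Paper

We show that mean reversion has no effect on the statistical exponent but sets the computational one.

- Theorem 2.2 gives an estimator consisting of one singular value decomposition and one ridge regression, so there is no training error. For gradient drifts its risk is $(d/N)^{\theta-\varepsilon}$, uniformly over smooth links and with no nondegeneracy condition. For each fixed link it is nearly minimax.
- Theorem 2.3 shows that statistical query algorithms and low-degree tests cannot improve on $(d/N)^\theta$. For $X_0=0$, the exponent grows with $\kappa T$ until $\kappa T=\frac12\log2$ and is constant afterwards.
- Theorem 2.4 reduces noisy sparse parity to drift estimation. This gives a conditional lower bound for all efficient algorithms, within a factor two in the exponent.

Both bounds come from one mechanism. Low-order moments of the paths measure $(L-\kappa)g$, where $L$ is the generator of $UX$. This field vanishes where $g=\nabla\log h$ and $h$ is harmonic for the Ornstein–Uhlenbeck generator. Such functions grow like $e^{\kappa|z|^2}$. A small harmonic perturbation must therefore be cut off at some radius, and only the paths reaching that radius reveal it to low-order moments. The exponent $\theta$ compares this growth with the Gaussian tail of the paths.

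Section 2 states the results, Section 3 discusses an example, and Section 4 gives the proofs. Two regression arguments are deferred to Appendix A.

### 1.3 Notations

We use $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $x\wedge y=xy^\top-yx^\top$. The Jacobian of $g$ is $\nabla g=(\partial_lg^i)_{i,l}$, and $\|g\|_{C^\beta}=\max_{|\alpha|\le\beta}\sup|\partial^\alpha g|$. Constants $c,C$ may depend on the fixed parameters $r,\beta,K,\kappa,T,v_0$ and on auxiliary parameters such as $\varepsilon$. They never depend on $d,N,M,U$, and they depend on $g,\rho$ only when indicated. Running times count real arithmetic operations.

## 2 Mathematical Setting and Main Result

### 2.1 Drift Class for Estimation

Fix integers $r,\beta\ge1$ and constants $K>0$, $v_0\ge0$. Let $\mathcal M$ be the class of models (1.1) in which $\|g\|_{C^\beta}\le K$ and $X_0$ has an unknown density $\rho(Ux)\in[\frac12,2]$ with respect to $\mathcal N(0,v_0I_d)$. The case $v_0=0$ is $X_0=0$. Let $\mathcal M_\nabla\subset\mathcal M$ be the subclass in which $g$ is a gradient. The two classes coincide for $r=1$.

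Write $\mathbb P_0$ for the law with $g=0$ and $\rho=1$. Under $\mathbb P_0$ we have $X_t\sim\mathcal N(0,v_tI_d)$, where
$$v_t=v_0e^{-2\kappa t}+\int_0^te^{-2\kappa s}\,ds$$
is monotone in $t$. Let $t_*\in\{0,T\}$ maximize $v_t$, and set
$$v=v_{t_*},\qquad \theta=\min\{2\kappa v,\,1/2\}.\tag{2.1}$$
If $X_0=0$, then $t_*=T$ and $2\kappa v=1-e^{-2\kappa T}$.

### 2.2 Estimator and Loss Functions

We use the risk of Zhao, Liu and Hoffmann (2025), applied to the whole vector field on the whole space:
$$\mathcal R(\hat f,f)=\mathbb E\Big[\frac1M\sum_{m=0}^{M-1}|\hat f(X_{t_m})-f(X_{t_m})|^2\Big].$$
Here $X$ is independent of the data. Put $d_*=d$ for $\mathcal M_\nabla$ and $d_*=d^2(1+\log d)^2$ for $\mathcal M$, and let $\zeta=d_*/N$. The estimator depends on an integer $p\ge1$ and has two steps.

**Step 1: the index space.** For $0<\tau\le T/6$, let $w=0$ if $t_*=0$ and $w=T-6\tau$ if $t_*=T$. With $c_j=w+j\tau$, define
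$$D_j=2\cosh(\kappa\tau)X_{c_j}-X_{c_{j-1}}-X_{c_{j+1}},\qquad j\in\{1,2,4,5\},$$
$$S^1_\tau=\tau^{-4}D_2D_4^\top,\qquad S^2_\tau=\tau^{-4}(D_1\wedge D_2)(D_4\wedge D_5)^\top .$$
Now take $\tau$ to be the smallest multiple of $\Delta$ that is at least $\zeta^{1/(2p+6)}$. If $6p\tau>T$ or $\zeta>1$, return $\hat f=0$. Otherwise, let $\hat A_i$ be the average over the first $\lceil N/2\rceil$ paths of
$$\sum_{j=1}^p(-1)^{j-1}\binom pjS^i_{j\tau}.\tag{2.2}$$
Set $\hat A=\hat A_1$ for $\mathcal M_\nabla$ and $\hat A=[\hat A_1,\hat A_2]$ for $\mathcal M$. The rows of $\hat U$ are the $r$ leading left singular vectors of $\hat A$.

**Step 2: the link.** Partition $[-\log N,\log N]^r$ into cubes of side $s\asymp N^{-1/(2\beta+r)}$. Let $e(y)\in\mathbb R^J$ list the functions $((y-y_Q)/s)^\alpha\mathbf 1_Q(y)$, where $Q$ is a cube with centre $y_Q$ and $|\alpha|<\beta$. Put
$$Y_m=\Delta^{-1}(X_{t_{m+1}}-X_{t_m})+\kappa X_{t_m},\qquad e_m=e(\hat UX_{t_m}),\qquad\lambda=N^{-1}\log^2N.$$
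With "avg" denoting the average over $0\le m<M$ and over the remaining paths, define
$$\hat G=\operatorname{avg}e_me_m^\top,\qquad \hat c=(\hat G+\lambda I)^{-1}\operatorname{avg}e_m(\hat UY_m)^\top,\qquad \hat f(x)=\hat U^\top\pi_K\big(\hat c^\top e(\hat Ux)\big).$$
Here $\pi_K$ is the projection onto the ball of radius $K$. Since $\hat G$ is block diagonal, the cost is $O(NMd+Nd^2)$ operations and one singular value decomposition.

### 2.3 Assumptions and Main Result

**Assumption 1.** $r\le d\le N$, $N\ge2$, $M\ge2$ and $\Delta\le1/N$.

This assumption is in force throughout. We first record the statistical benchmark, whose proof is standard.

**Proposition 2.1.** *For every $\kappa\ge0$, over either $\mathcal M$ or $\mathcal M_\nabla$,*
$$c\,\frac dN\le\inf_{\tilde f}\sup\mathcal R(\tilde f,f)\le C\Big(\frac{d\log N}N+N^{-\frac{2\beta}{2\beta+r}}\log^rN\Big).$$

**Theorem 2.2.** *Let $\kappa>0$ and $0<\varepsilon<\theta$. There are $p$ and $\beta_0$ such that, for $\beta\ge\beta_0$, the estimator of Section 2.2 satisfies*
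$$\sup_{\mathcal M_\nabla}\mathcal R(\hat f,f)\le C\Big(\frac dN\Big)^{\theta-\varepsilon},\qquad \sup_{\mathcal M}\mathcal R(\hat f,f)\le C\Big(\frac{d^2(1+\log d)^2}N\Big)^{\theta-\varepsilon}.$$
*For each fixed $(g,\rho)$ it also satisfies $\mathcal R(\hat f,f)\le C_{g,\rho}\,(d_*/N)^{1-\varepsilon}$, uniformly in $d$ and $U$.*

A *statistical query estimator* accesses the law of a path through the oracle $\mathrm{VSTAT}(N)$ of Feldman et al. (2017). It adaptively submits functions $\varphi$ of the whole path, with values in $[0,1]$. The oracle returns $\bar\varphi=\mathbb E\varphi(X)$ up to an error of at most $\max\{1/N,\sqrt{\bar\varphi(1-\bar\varphi)/N}\}$. The risk is taken in the worst case over admissible answers.

**Theorem 2.3.** *Let $r\ge2$, $\kappa\ge0$, $\beta\ge1$, $\gamma>1$ and $\varepsilon>0$. There is $c>0$ such that the following hold for all large $d$ and $d\le N\le d^\gamma$.*

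*(a) Every statistical query estimator $\tilde f$ making at most $\exp(d^c)$ queries has*
$$\sup_{\mathcal M_\nabla}\mathcal R(\tilde f,f)\ge N^{-\varepsilon}(d/N)^\theta .$$

*(b) There is a pair $(g,\rho)$ from $\mathcal M_\nabla$ with signal $\mathcal R(0,f)\ge N^{-\varepsilon}(d/N)^\theta$ such that, for uniformly distributed $U$, every polynomial $F$ of degree at most $d^c$ in the data satisfies*
$$|\mathbb EF-\mathbb E_0F|\le o(1)\sqrt{\operatorname{Var}_0F}.$$

Part (b) is the usual low-degree criterion for hardness (Kunisky et al. 2019). Its threshold is attained by a polynomial of degree two; see Remark 4.5.

In the *noisy $k$-parity problem*, one receives independent pairs $(\sigma,y)\in\{\pm1\}^{d-1}\times\{\pm1\}$ with $\sigma$ uniform. The task is to distinguish $\mathbb E[y\mid\sigma]=0$ from $\mathbb E[y\mid\sigma]=\frac12\prod_{i\in S}\sigma_i$, where $S$ is an unknown set of size $k$. The best known algorithms take time $d^{\Omega(k)}$ (see Valiant 2015).

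**Theorem 2.4.** *Let $r=k+1$, $\kappa\ge0$, $\beta\ge1$ and $\varepsilon>0$. Suppose that an estimator has risk at most $N^{-4\kappa v-\varepsilon}$ on $\mathcal M_\nabla$. If $N\ge C$, then one call to it and $O(NMd)$ further operations solve noisy $k$-parity from $N$ samples, with error probability at most $1/10$.*

**Corollary 2.5.** *Assume that there is no $C_0$ such that noisy $k$-parity is solvable in time $O_k(d^{C_0})$ for every $k$. Then there are no $C_1,\varepsilon>0$ such that, for every $r$ and some $\beta=\beta(r)$, an estimator runs in time $O_r((NMd)^{C_1})$ and has risk $O_r(d^{C_1}N^{-2\theta-\varepsilon})$ on $\mathcal M_\nabla$.*

## 3 An Example

The experiments of Zhao, Liu and Hoffmann (2025) use the drift $-x+\phi(5\sum_ix_i)\mathbf 1_d$, with a smooth oscillating $\phi$, $X_0\sim\mathcal N(0,I_d)$ and $T=1$. This is (1.1) with $r=1$, $\kappa=1$ and $\theta=\frac12$. Its link changes with $d$, so our uniform constants apply to the normalized version $-x+\phi(5u^\top x)u$ with $|u|=1$. For that drift, Theorem 2.2 gives risk $C(d/N)^{1-\varepsilon}$ in polynomial time. This is consistent with the nearly $1/N$ decay that they report.

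Such behaviour is not uniform over links. Take two indices, $X_0=0$ and $\kappa T=0.05$. The minimax exponent is still essentially $1$, while $\theta\approx0.095$.

**Conclusion.** The exponent (2.1) is sharp in the limit of high smoothness, in the sense of Theorems 2.2 and 2.3. Three questions remain open here: the exact exponent at small $\beta$, whether non-gradient drifts need $d^2$ paths, and the factor two in Corollary 2.5. For $v_0>0$, the lower bounds use the fact that $\rho$ is unknown. The computational lower bounds concern growing $d$, so they do not conflict with fixed-dimensional oracle inequalities.

## 4 Proofs

Put $Z=UX$ and $W=UB$. Then $Z$ is a diffusion in $\mathbb R^r$ driven by $W$, with generator
$$L=L_0+g\cdot\nabla,\qquad L_0=\tfrac12\textstyle\sum_i\partial_i^2-\kappa z\cdot\nabla .$$
The process $(I-U^\top U)X$ is an Ornstein–Uhlenbeck process independent of $Z$. With $d\xi=dZ+\kappa Z\,dt$, Girsanov's theorem gives
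$$\Lambda:=\frac{d\mathbb P}{d\mathbb P_0}=\rho(Z_0)\exp\Big(\int_0^Tg(Z_t)\cdot d\xi_t-\frac12\int_0^T|g(Z_t)|^2dt\Big).$$
Since $|g|\le K$, we have $\mathbb E_0\Lambda^q\le C_q$ for every real $q$. By Hölder's inequality, for every path functional $F\ge0$ and every $q>1$,
$$\mathbb EF\le C_q(\mathbb E_0F^q)^{1/q},\qquad\mathbb E_0F\le C_q(\mathbb EF^q)^{1/q}.\tag{4.1}$$
Define the fields and matrices
$$a=(L-\kappa)g,\qquad\Omega=\nabla g-\nabla g^\top,$$
$$A_1=\mathbb E\big[(aa^\top+\Omega\,\nabla a^\top)(Z_{t_*})\big],\qquad A_2=\mathbb E\big[(\Omega\Omega^\top)(Z_{t_*})\big].$$
On $\mathcal M_\nabla$ we have $\Omega=0$ and $A_2=0$.

The upper bound has two parts. Section 4.1 shows that $\hat U$ nearly captures the ranges of $U^\top A_1$ and $U^\top A_2$. Section 4.2 shows that any subspace with this property nearly captures $f$.

### 4.1 Estimation of the Index Space

**Proposition 4.1.** *Suppose that $\kappa>0$, $\beta\ge2p+8$, $\zeta\le1$ and $6p\tau\le T$. Then $V=(I-\hat U^\top\hat U)U^\top$ satisfies*
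$$\mathbb E\max_{i=1,2}\|VA_i\|^2\le C\zeta^{p/(p+3)}.$$

The bias is controlled by the following expansion.

**Lemma 4.2.** *Let $\kappa>0$ and $\beta\ge2p+8$. For $i=1,2$ there are $r\times r$ matrices $A_{i,j}$ such that, for all real $0<\tau\le T/6$ and uniformly over $\mathcal M$,*
$$\mathbb ES^i_\tau=U^\top\Big(A_i+\sum_{j=1}^{p-1}\tau^jA_{i,j}+O(\tau^p)\Big)U.$$

*Proof. Reduction to $Z$.* Let $\ell_j(t)=\kappa^{-1}\sinh\big(\kappa(\tau-|t-c_j|)_+\big)$ and $\tilde\ell_j=\ell_j'+\kappa\ell_j$. Then $\tilde\ell_j(t)$ equals $e^{\kappa(t-c_j+\tau)}$ on $(c_{j-1},c_j)$ and $-e^{\kappa(t-c_j-\tau)}$ on $(c_j,c_{j+1})$. Hence
$$D_j=\int\tilde\ell_j\,(dX_t+\kappa X_t\,dt)=\int\tilde\ell_j\,dB_t+\int\tilde\ell_jf(X_t)\,dt.\tag{4.2}$$
Let $D_j^\perp=(I-U^\top U)D_j$. The pairs $(D_1^\perp,D_2^\perp)$ and $(D_4^\perp,D_5^\perp)$ are centred, and these pairs and $Z$ are mutually independent. The cross-covariance within each pair is symmetric, so its wedge product has mean zero. Conditioning on $Z$, we may replace each $D_j$ by $U^\top UD_j$ in $\mathbb ES^i_\tau$. For the rest of the proof we therefore take $X=Z$.

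*Existence of an expansion.* Let $\mathcal P_n$ be the functions whose derivatives up to order $2n$ are continuous and have polynomial growth. For $1\le n\le p+4$, the operator $L$ maps $\mathcal P_n$ into $\mathcal P_{n-1}$. Iterating Dynkin's formula gives, for $\varphi\in\mathcal P_n$,
$$\mathbb E[\varphi(Z_{t+\tau})\mid Z_t=z]=\sum_{j<n}\frac{\tau^j}{j!}L^j\varphi(z)+O\big(\tau^n(1+|z|)^C\big).$$
Each entry of $\tau^4S^i_\tau$ is a polynomial in $Z_{c_0},\dots,Z_{c_6}$ with coefficients smooth in $\tau$. Condition successively, from the last time to the first. At each stage the coefficient of $\tau^j$ lies in $\mathcal P_{p+4-j}$, so it can be expanded to the remaining order. Finally, expand the expectations at time $c_0$ around $t_*$, using $\frac d{dt}\mathbb E\varphi(Z_t)=\mathbb EL\varphi(Z_t)$.

Thus $\tau^4\mathbb ES^i_\tau$ is a polynomial in $\tau$ of degree at most $p+3$, plus a uniform $O(\tau^{p+4})$. It remains to prove that $\mathbb ES^i_\tau\to A_i$ as $\tau\to0$.

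*Integration by parts.* For $u=(u_1,u_2,u_4,u_5)\in(\mathbb R^r)^4$, put $\psi=\sum_j\ell_ju_j$ and $\tilde\psi=\sum_j\tilde\ell_ju_j$. Since $\psi(0)=0$, the Cameron–Martin theorem under $\mathbb P_0$ gives
$$\mathbb E\exp\Big(\sum_ju_j\cdot D_j-\frac12\int|\tilde\psi|^2dt\Big)=\mathbb E_0\Lambda(Z+\psi)=\mathbb Ee^{\Phi(u)}.\tag{4.3}$$
Here, with $\delta_u=g(Z+\psi)-g(Z)$,
$$\Phi(u)=\int\delta_u\cdot dW-\frac12\int|\delta_u|^2dt+\int g(Z+\psi)\cdot\tilde\psi\,dt.$$
The derivatives of $g$ are bounded, so both exponentials in (4.3) are four times differentiable in $u$ in every $L^q$. Each factors into a function of $(u_1,u_2)$ times a function of $(u_4,u_5)$, because the corresponding time intervals do not overlap.

At $u=0$, Itô's formula for $\ell_j(t)g(Z_t)$ gives
$$\Phi_j:=\nabla_{u_j}\Phi=\int\ell_j\nabla g^\top dW+\int\tilde\ell_jg\,dt=-\int\ell_j\,(\Omega\,dW+a\,dt).$$
In particular, $\Phi_j=O(\tau^{3/2})$ in every $L^q$. Also at $u=0$,
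$$\big(\partial_{u_1^i}\partial_{u_2^l}-\partial_{u_1^l}\partial_{u_2^i}\big)\Phi=\int(\ell_1'\ell_2-\ell_1\ell_2')\,\Omega_{il}\,dt=-\frac{\sinh\kappa\tau}\kappa\int_{c_1}^{c_2}\Omega_{il}\,dt,$$
since the second derivatives of the first two terms of $\Phi$ are symmetric in $(i,l)$.

*The limits.* Differentiating (4.3) in $u_2$ and $u_4$ gives $\mathbb E[D_2D_4^\top]=\mathbb E[\Phi_2\Phi_4^\top]$. The martingale part of $\Phi_4$ is orthogonal to $\Phi_2$. For $t\in[c_3,c_5]$, Itô's formula for $a(Z_t)-a(Z_{c_1})$ gives
$$\mathbb E\Big[\Big(\int\ell_2\Omega\,dW\Big)a(Z_t)^\top\Big]=\mathbb E\int\ell_2\,\Omega\nabla a^\top ds+O(\tau^{5/2}).$$
Since $\int\ell_j\sim\tau^2$, we obtain $\mathbb ES^1_\tau\to A_1$.

Next, differentiate (4.3) in all four variables and antisymmetrize within each pair. The term $\int|\tilde\psi|^2$ contributes only multiples of the identity, which drop out. This gives $\tau^4\mathbb ES^2_\tau=\mathbb E[\Theta_1\Theta_4^\top]$, where
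$$\Theta_j=\Phi_j\wedge\Phi_{j+1}-\frac{\sinh\kappa\tau}\kappa\int_{c_j}^{c_{j+1}}\Omega\,dt=-\tau^2\Omega(Z_{t_*})+o(\tau^2)\quad\text{in }L^2.$$
Hence $\mathbb ES^2_\tau\to A_2$. ∎

*Proof of Proposition 4.1.* The weights in (2.2) sum to one and annihilate $j,\dots,j^{p-1}$. By Lemma 4.2, $\|\mathbb E\hat A_i-U^\top A_iU\|\le C\tau^p$.

By (4.2), $D_j/\sqrt\tau$ is a Gaussian vector with covariance at most $CI_d$, plus a vector of norm at most $C$. So for unit vectors $x,x'$, the variable $x^\top S^1_\tau x'$ has sub-exponential norm at most $C\tau^{-3}$. Bernstein's inequality on a $\frac14$-net of the sphere, of size at most $9^d$, gives
$$\mathbb E\|\hat A_1-\mathbb E\hat A_1\|^2\le C\tau^{-6}d/N.$$

For $\hat A_2$ we use the following inequality (Tropp 2016, Theorem I). For independent centred $d\times d$ matrices $E_n$,
$$\mathbb E\Big\|\sum_nE_n\Big\|^2\le C(1+\log d)\max\Big\{\Big\|\sum_n\mathbb EE_nE_n^\top\Big\|,\Big\|\sum_n\mathbb EE_n^\top E_n\Big\|\Big\}+C(1+\log d)^2\,\mathbb E\max_n\|E_n\|^2.$$
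The matrix $\tau^2S^2_\tau$ is a sum of four terms $E=\pm x(y\cdot y')x'^\top$. Here $x,y$ are the vectors $D_1/\sqrt\tau,D_2/\sqrt\tau$ in some order, and $x',y'$ are $D_4/\sqrt\tau,D_5/\sqrt\tau$ in some order. The Gaussian parts of $y$ and $y'$ are independent. Hence $y\cdot y'$, $|x|$ and $|x'|$ are $O(\sqrt d)$ in every $L^q$, while one-dimensional projections of $x$ and $x'$ are $O(1)$. It follows that
$$\|\mathbb EEE^\top\|+\|\mathbb EE^\top E\|\le Cd^2,\qquad\mathbb E\|E\|^4\le Cd^6.$$
The expected maximum in Tropp's inequality is thus at most $C\sqrt N d^3$. When $d^2\le N$, we get
$$\mathbb E\|\hat A_2-\mathbb E\hat A_2\|^2\le C\tau^{-4}(1+\log d)^2d^2/N.$$

Let $A$ be $U^\top A_1U$ or $[U^\top A_1U,U^\top A_2U]$, according to the class. Since $\Delta\le\zeta\le1$, we have $\tau\asymp\zeta^{1/(2p+6)}$, and so
$$\mathbb E\|\hat A-A\|^2\le C(\tau^{2p}+\tau^{-6}\zeta)\le C\zeta^{p/(p+3)}.$$
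The matrix $A$ has rank at most $r$, so $\|(I-\hat U^\top\hat U)\hat A\|\le\|\hat A-A\|$. Therefore $\|VA_i\|\le2\|\hat A-A\|$. ∎

### 4.2 Upper Bound of $\mathcal R(\hat f,f)$

The exponent $\theta$ enters through the following stability estimate.

**Proposition 4.3.** *Let $\kappa>0$ and $0<\varepsilon<\theta$, and let $\beta$ be large enough in terms of $r$ and $\varepsilon$. Let $P$ be any orthogonal projection of $\mathbb R^d$, and put $V=(I-P)U^\top$. If $\max_i\|VA_i\|\le\eta$, then*
$$\mathcal E(P):=\sup_{t\le T}\mathbb E|f(X_t)-Pf(PX_t)|^2\le C\eta^{2\theta-\varepsilon}.$$
*Moreover, $\mathcal E(P)\le C_{g,\rho}\,\eta^2$.*

*Proof.* For the first bound we may assume that $\eta>0$ is small. Fix a small $\delta>0$ and take $\beta\ge2+1/\delta$. Write $x\lessapprox y$ for $x\le C\eta^{-c\delta}y$, where $c$ depends only on $r$. Define
$$R^2=2v\log(1/\eta),\qquad\omega(z)=\min\{1,\eta e^{|z|^2/(2v)}\}.$$
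Thus $\omega(z)=1$ exactly when $|z|\ge R$, and $e^{CR}\lessapprox1$. Steps 1 to 3 apply to any matrix $V$ with $r$ columns such that $\|V\|\le1$ and $\max_i\|VA_i\|\le\eta$.

*Step 1: two preliminary inequalities.* Let $Y\in\mathbb R^r$ be the image of $X_t$ under a linear contraction. Under $\mathbb P_0$, the norm $|Y|$ is stochastically dominated by that of $\mathcal N(0,vI_r)$, so $\mathbb E_0\omega(Y)\le C\eta R^r$. If $F\ge0$ has all its moments bounded by constants, then (4.1) and the inequalities of Hölder and Jensen give
$$\mathbb E[F\,\omega(Y)^q]\lessapprox\eta^q,\qquad0<q\le1.\tag{4.4}$$

Let $B_z$ be the unit ball around $z$. Taylor's formula and the equivalence of norms on polynomials give, for $0<s\le1$,
$$|\varphi(z)|+s|\nabla\varphi(z)|\le C\big(s^{-r}\|\varphi\|_{L^1(B_z)}+s^{\beta-2}\|\varphi\|_{C^{\beta-2}(B_z)}\big).\tag{4.5}$$
We use this with $s=\eta^\delta$, $|z|\le R$ and $\varphi\in\{Va,V\Omega,Vg\}$. The last norm is then at most $CR$, and $s^{\beta-2}\le\eta$.

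Put $\|\varphi\|_*^2=\mathbb E|\varphi(Z_{t_*})|^2$ and $q=2/(1+\delta)$. By (4.1),
$$\int_{B_z}|\varphi|^q\le Ce^{(|z|+1)^2/(2v)}\,\mathbb E_0|\varphi(Z_{t_*})|^q\lessapprox e^{|z|^2/(2v)}\|\varphi\|_*^q.$$
Since $e^{\delta|z|^2/(4v)}\le\eta^{-\delta/2}$, inequality (4.5) yields
$$|\varphi(z)|+|\nabla\varphi(z)|\lessapprox e^{|z|^2/(4v)}\|\varphi\|_*+\eta,\qquad|z|\le R.\tag{4.6}$$

*Step 2: the fields $Va$ and $V\Omega$ are small.* Taking the traces of $VA_2V^\top$ and $VA_1V^\top$ gives
$$\|V\Omega\|_*^2\le r\eta,\qquad\|Va\|_*^2\le r\eta+\|V\Omega\|_*\,\|\nabla(Va)\|_*.$$
For $|z|\le R$, (4.6) gives $|\nabla(Va)|^2\lessapprox\eta^{-1}\omega\,\|Va\|_*^2+\eta^2$. For $|z|>R$ we have $|\nabla(Va)|^2\le C(1+|z|)^2\omega$. By (4.4), $\|\nabla(Va)\|_*^2\lessapprox\|Va\|_*^2+\eta$. Hence
$$\|Va\|_*^2\lessapprox\eta+\sqrt\eta\,\|Va\|_*,$$
which implies $\|Va\|_*^2\lessapprox\eta$. Returning to (4.6),
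$$|Va|+|V\Omega|\lessapprox\omega^{1/2}\le\omega^\theta\qquad\text{on }\{|z|\le R\}.\tag{4.7}$$

*Step 3: a barrier.* Let $b=(1-\delta)\theta/(2v)$ and $\Upsilon(z)=e^{b|z|^2}$. The definition of $\theta$ gives $b<\kappa$, so
$$L\Upsilon\le\big(br+2bK|z|-2b(\kappa-b)|z|^2\big)\Upsilon\le C_2$$
for a constant $C_2>0$. Therefore $(\kappa-L)(\Upsilon+C_2/\kappa)\ge\kappa\Upsilon$.

On the ball $\{|z|\le R\}$ we have $\eta^\theta\Upsilon\le\omega^\theta\lessapprox\eta^\theta\Upsilon$. Inside the ball, (4.7) gives $|(\kappa-L)Vg|=|Va|\lessapprox\eta^\theta\Upsilon$. On its boundary, $|Vg|\le K\lessapprox\eta^\theta\Upsilon$. Apply the maximum principle for $\kappa-L$ to each one-dimensional projection of $Vg$. This gives, in the ball,
$$|Vg|\lessapprox\eta^\theta(\Upsilon+C_2/\kappa)\lessapprox\omega^\theta.$$
Outside the ball, the bound $|Vg|\lessapprox\omega^\theta$ is trivial.

For $|z|\le R$ we have $\sup_{B_z}\omega\lessapprox\omega(z)$, so (4.5) gives $|V\nabla g|\lessapprox\omega^\theta$. This too is trivial outside the ball, as is the bound on $V\Omega$ in (4.7). Since $V\nabla g^\top=V\nabla g-V\Omega$, we conclude that
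$$|Vg|+|\nabla g\,V^\top|\lessapprox\omega^\theta\qquad\text{on }\mathbb R^r.\tag{4.8}$$

*Step 4: conclusion.* Let $\Pi$ be the projection onto the range of $V$, which has dimension at most $r$. Put $y_s=U(P+s(I-P))x$. Then $Ux-UPx=V^\top\Pi x$, so
$$|f(x)-Pf(Px)|\le|Vg(Ux)|+|\Pi x|\int_0^1|\nabla g(y_s)V^\top|\,ds.\tag{4.9}$$
The moments of $|\Pi X_t|$ are bounded by (4.1). Combining (4.8) and (4.9) with (4.4) for $q=2\theta\le1$ gives $\mathcal E(P)\lessapprox\eta^{2\theta}$. Choosing $\delta$ so that $c\delta\le\varepsilon$ throughout proves the first claim.

For the second claim, let $\mathcal K=\{x\in\mathbb R^r:x^\top A_1=x^\top A_2=0\}$. For a unit vector $x\in\mathcal K$, apply (4.8) to $V=x^\top$ and let $\eta\to0$. This gives $x^\top g\equiv0$ and $\nabla g\,x\equiv0$. So in (4.9) we may replace $V$ by $V\Pi'$, where $\Pi'$ projects onto $\mathcal K^\perp$. The map $x\mapsto(x^\top A_1,x^\top A_2)$ is injective on $\mathcal K^\perp$ and does not depend on $d$ or $U$. Hence $\|V\Pi'\|\le C_{g,\rho}\,\eta$, and the claim follows. ∎

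The regression step is covered by the next lemma, proved in Appendix A.

**Lemma 4.4.** *Conditionally on $\hat U$, the risk of $\hat f$ is at most*
$$C\Big(\mathcal E(\hat U^\top\hat U)+N^{-\frac{2\beta}{2\beta+r}}\log^{r+2}N+d/N\Big).$$

*Proof of Theorem 2.2.* If the estimator stops in Step 1, then $\zeta\ge c$ and the bounds are trivial. Otherwise, take $p$ with $p/(p+3)\ge1-\varepsilon$. Propositions 4.1 and 4.3 and Jensen's inequality give
$$\mathbb E\,\mathcal E(\hat U^\top\hat U)\le C\zeta^{(1-\varepsilon)(\theta-\varepsilon/2)}\le C\zeta^{\theta-\varepsilon},\qquad\mathbb E\,\mathcal E(\hat U^\top\hat U)\le C_{g,\rho}\,\zeta^{1-\varepsilon}.$$
For large $\beta$, the other terms in Lemma 4.4 are at most $C\zeta^{1-\varepsilon}$. ∎

**Remark 4.5.** On $\mathcal M_\nabla$, the quadratic statistic $\operatorname{tr}\hat A_1$ has mean $\operatorname{tr}A_1+O(\tau^p)$. By (4.2), its standard deviation is $O(\tau^{-3}\sqrt{d/N})$. Proposition 4.3 with $P=0$ gives $\mathcal R(0,f)\le C(\operatorname{tr}A_1)^{2\theta-\varepsilon}$. So for $\kappa>0$, large $p$ and $\beta$, and $d/N\to0$, this statistic separates $\mathbb P_0$ from every model with signal at least $(d/N)^{\theta-\varepsilon}$.

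### 4.3 Lower Bounds

Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Both lower bounds use the following construction.

**Lemma 4.6.** *Let $H$ be smooth, with $L_0H=0$ and mean zero on every sphere centred at the origin. Suppose that $|\partial^\alpha H(z)|\le C(1+|z|)^Ce^{\kappa|z|^2}$ for $|\alpha|\le\beta+2$. There are constants $c,C'$ such that the following holds. For $R\ge1$ and*
$$0<\mu\le\mu_R:=cR^{-C'}e^{-\kappa(R+1)^2},$$
*put $H_R(z)=\chi(|z|-R)H(z)$ and $h=1+\mu H_R$. Then $g=\nabla\log h$ and $\rho=h$ define a model in $\mathcal M_\nabla$, and*
$$\Lambda=h(Z_T)\exp\Big(-\int_0^T\frac{L_0h}h(Z_t)\,dt\Big)\in[\tfrac14,4].\tag{4.10}$$
*On $\{|z|\le R\}$ we have $|g|\ge\mu|\nabla H|/2$. Finally, $\Lambda=1+\mu H(Z_T)$ outside the event $\mathcal B_R=\{\sup_t|Z_t|\ge R\}$, and*
$$\mathbb P_0(\mathcal B_R)\le\exp\big(-(R-C')_+^2/(2v)\big).\tag{4.11}$$

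*Proof.* Choose $c,C'$ so that $\mu_R(\|H_R\|_{C^{\beta+2}}+T\|L_0H_R\|_\infty)$ is at most a small constant. This gives $\|g\|_{C^\beta}\le K$, $h\in[\frac12,2]$ and the bounds in (4.10). The spherical means vanish, so $h$ is a probability density with respect to $\mathcal N(0,v_0I_r)$.

Itô's formula reads
$$d\log h(Z_t)=g\cdot d\xi_t+\big(L_0h/h-\tfrac12|g|^2\big)dt,$$
which gives the identity in (4.10). On the ball of radius $R$ we have $h=1+\mu H$ and $L_0h=0$. Finally, (4.11) is Borell's inequality for the centred Gaussian process $(x\cdot Z_t)_{|x|=1,\,t\le T}$, whose largest variance is $v$. ∎

We build $H$ from Kummer's function ${}_1F_1(a_1;a_2;u)$, which solves $uF''+(a_2-u)F'=a_1F$. For $a_1,a_2>0$ and $u\ge0$, its power series shows that it and each of its derivatives are bounded by $C(1+u)^Ce^u$.

*Proof of Theorem 2.3.* It suffices to take $r=2$, since unused indices can be added. Fix a small $\delta\in(0,\frac12)$ and an even integer $k>4\gamma$. Set
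$$\eta=N^{-\delta}\sqrt{d/N},\qquad H(z)=\operatorname{Re}(z_1+iz_2)^k\;F(\kappa|z|^2),\qquad F={}_1F_1(k/2;k+1;\cdot).$$
With $u=\kappa|z|^2$, a direct computation gives
$$L_0H=2\kappa\operatorname{Re}(z_1+iz_2)^k\,\big[uF''+(k+1-u)F'-\tfrac k2F\big]=0.$$
So Lemma 4.6 applies.

*Step 1: the low-degree components are small.* Let $\Lambda^{(j)}$ be the component of $\Lambda$ in the $j$-th Wiener chaos of $Z$ under $\mathbb P_0$. We choose $R$ and $\mu$ so that, for large $d$,
$$\mu\ge\eta^{\theta+\delta},\qquad\Lambda^{(1)}=0,\qquad\|\Lambda^{(j)}\|_2\le C\eta\quad(2\le j<k).\tag{4.12}$$
The second property holds because $k$ is even, so that $\Lambda$ is invariant under $Z\mapsto-Z$. For the others, we write $\Lambda=1+\Lambda'+E$ in one of two ways.

- If $2\kappa v<\frac12$, choose $R$ so that the right side of (4.11) equals $\eta^{1+\delta}$. Take $\mu=\mu_R=\eta^{\theta(1+\delta)+o(1)}$ and $\Lambda'=\mu H_R(Z_T)$. Then $|E|\le C\mathbf 1_{\mathcal B_R}$.
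- If $2\kappa v\ge\frac12$, take $R=1$, $\mu=\sqrt\eta$ and $\Lambda'=\mu\big(H_R(Z_T)-\int_0^TL_0H_R(Z_t)\,dt\big)$. Expanding (4.10) gives $|E|\le C\mu^2$.

In both cases $\|E\|_{1+\delta}\le C\eta$. Gaussian hypercontractivity (Janson 1997, Chapter 5) and duality give $\|E^{(j)}\|_2\le\delta^{-j/2}\|E\|_{1+\delta}$.

The law $\mathbb P_0$ is invariant under rotation of the planar path $Z$ by any angle $\vartheta$. The term $\Lambda'$ is the real part of a functional that this rotation multiplies by $e^{ik\vartheta}$. A polynomial of degree less than $k$ in the path becomes a trigonometric polynomial in $\vartheta$ of degree less than $k$. Averaging over $\vartheta$ shows that the two are orthogonal. This proves (4.12).

Let $\|\varphi\|_0^2=M^{-1}\sum_{m<M}\mathbb E_0|\varphi(X_{t_m})|^2$. At least a third of these times lie in $[T/2,T]$, where $c\le v_t\le v$. By the lower bound on $|g|$ in Lemma 4.6,
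$$\|f\|_0^2\ge c\mu^2\ge cN^{-3\delta}(d/N)^\theta.\tag{4.13}$$
Since $\Lambda\ge\frac14$, the same bound holds for $\mathcal R(0,f)$.

*Step 2: correlations.* Write $\Lambda_U=\Lambda(UX)$. Let $U,U'$ be independent and uniform, and put $\varrho=\|U'U^\top\|$. The $j$-th chaos kernel of $\Lambda_U$ is obtained by applying $(U^\top)^{\otimes j}$ to that of $\Lambda$. Hence
$$\big|\mathbb E_0[\Lambda_U^{(j)}\Lambda_{U'}^{(j)}]\big|\le\varrho^j\|\Lambda^{(j)}\|_2^2.$$
Each entry of $U'U^\top$ is distributed as a coordinate of a uniform unit vector. Thus
$$\mathbb P(\varrho>x)\le8e^{-dx^2/8},\qquad\mathbb E\varrho^j\le(Cj/d)^{j/2}.$$
Put $\Gamma(x)=\sum_{j\ge1}x^j\|\Lambda^{(j)}\|_2^2$ and $x_0=d^{(\delta-1)/2}$. Then $\Gamma(1)\le16$, and (4.12) gives
$$N\Gamma(x_0)\le CN\eta^2x_0^2+16Nx_0^k\le Cd^{-\delta}+16d^{\gamma-k/4}\longrightarrow0.\tag{4.14}$$

*Step 3: proof of (b).* Let $D=d^{\delta/2}$. For large $d$ we have $\mathbb E\varrho^j\le x_0^j$ for all $j\le D$. The likelihood ratio of the $N$ paths is the average over $U$ of $\prod_n\Lambda_U(X^{(n)})$. Its projection onto degrees at most $D$ has squared norm at most
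$$\sum_{j_1+\dots+j_N\le D}\mathbb E\varrho^{\,j_1+\dots+j_N}\prod_n\|\Lambda^{(j_n)}\|_2^2\le(1+\Gamma(x_0))^N=1+o(1).$$
The constant component contributes $1$. The Cauchy–Schwarz inequality and (4.13), with $3\delta<\varepsilon$, give (b).

*Step 4: proof of (a).* Fix a query $\varphi$, and let $\bar\varphi_U=\mathbb E_0[\varphi\Lambda_U]$. Let $\mathcal A$ be the set of $U$ with $\bar\varphi_U-\mathbb E_0\varphi>\sqrt{\operatorname{Var}_0\varphi/(3N)}$, and let $\pi$ be its probability. By Cauchy–Schwarz,
$$\frac{\pi^2}{3N}\le\Big\|\int_{\mathcal A}(\Lambda_U-1)\,dU\Big\|_2^2\le\pi^2\Gamma(x_0)+16\,\mathbb P(\varrho>x_0).$$
By (4.14), $\pi^2\le CNe^{-d^\delta/8}$. The same holds for deviations of the opposite sign.

For every other $U$, the number $x=|\bar\varphi_U-\mathbb E_0\varphi|$ satisfies
$$3Nx^2\le\operatorname{Var}_0\varphi\le\bar\varphi_U(1-\bar\varphi_U)+x.$$
So either $x\le1/N$ or $2Nx^2\le\bar\varphi_U(1-\bar\varphi_U)$. In both cases $\mathbb E_0\varphi$ is an admissible answer.

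Let the oracle answer $\mathbb E_0\varphi$ whenever this is admissible. Condition on the internal randomness of the estimator, and let $\tilde f_0$ be its output under $\mathbb P_0$. Take a union bound over the at most $\exp(d^{\delta/2})$ queries of that run. For a fraction $1-o(1)$ of the matrices $U$, the estimator also outputs $\tilde f_0$ in the model with $f=f_U$. Finally,
$$\|\tilde f_0\|_0^2+\|\tilde f_0-f_U\|_0^2\ge\tfrac12\|f_U\|_0^2.$$
Since $\Lambda\ge\frac14$, the risk under $\mathbb P_0$ plus four times the average risk over $U$ is at least $c\mu^2$. Now (4.13) gives (a). ∎

*Proof of Theorem 2.4.* Let $\phi(x)=x\,{}_1F_1(\frac{k+1}2;\frac32;\kappa x^2)$. This function is odd, has positive derivative, and solves $\frac12\phi''-\kappa x\phi'=k\kappa\phi$. Since $L_0z_i=-\kappa z_i$, the function
$$H(z)=\phi(z_1)\,z_2\cdots z_{k+1}$$
satisfies the hypotheses of Lemma 4.6. Choose $R$ so that the right side of (4.11) equals $1/(N\log N)$, and put $\mu=\min\{\mu_R,(2R^k\phi(R))^{-1}\}$. Then $\mu^2=N^{-4\kappa v+o(1)}$.

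*Generating paths.* The odd functions
$$\psi_1(x)=2\mu R^k\phi(x)\mathbf 1_{|x|\le R},\qquad\psi_2(x)=(x/R)\mathbf 1_{|x|\le R}$$
are bounded by one. Given a parity sample $(\sigma,y)$, draw the coordinates of $x\in\mathbb R^d$ independently. With respect to $\mathcal N(0,v_T)$, give $x_1$ the density $1+y\psi_1$ and $x_{i+1}$ the density $1+\sigma_i\psi_2$. This only requires drawing Gaussian magnitudes and biased signs. Then draw the discretely observed path from $\mathbb P_0(\cdot\mid X_T=x)$, which takes $O(Md)$ operations.

If the labels are independent of $\sigma$, the resulting path has law $\mathbb P_0$. In the parity case, let $U$ select the first coordinate and the coordinates $i+1$ for $i\in S$. The density of the path with respect to $\mathbb P_0$ is then
$$1+\tfrac12\psi_1(x_1)\prod_{i\in S}\psi_2(x_{i+1})=1+\mu H(Z_T)\,\mathbf 1\{\max\nolimits_i|Z_T^i|\le R\}.$$
This agrees with $\Lambda$ outside $\mathcal B_R$, and both are bounded by $4$. So the $N$ generated paths are within total variation distance $C/\log N$ of a sample from the model of Lemma 4.6.

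*The test.* We have $\nabla H\ne0$ almost everywhere. Choose $c_1>0$ such that $\mathbb P_0(|\nabla H(Z_t)|\ge4c_1)\ge0.95$ for all $t\in[T/2,T]$. Run the estimator on the generated paths to obtain $\tilde f$. Draw a grid time $t$ uniformly from $[T/2,T)$ and a fresh point $x'\sim\mathcal N(0,v_tI_d)$. Declare "parity" if $|\tilde f(x')|>c_1\mu$.

In the null case, $f=0$. In the parity case, $|f(x')|\ge2c_1\mu$ with probability at least $0.95-o(1)$. In both cases, Markov's inequality and $\Lambda\ge\frac14$ give
$$\mathbb P\big(|\tilde f(x')-f(x')|\ge c_1\mu\big)\le C\mu^{-2}N^{-4\kappa v-\varepsilon}+C/\log N=o(1).$$
The error probability is therefore at most $1/10$ for large $N$. ∎

*Proof of Corollary 2.5.* If $\theta=\frac12$, such a risk bound contradicts Proposition 2.1 as $N\to\infty$. Otherwise $2\theta=4\kappa v$. Take $N=\lceil d^\gamma\rceil$ with $\gamma>\max\{1,2C_1/\varepsilon\}$, and $M=\lceil TN\rceil$. For large $d$ the risk is at most $N^{-4\kappa v-\varepsilon/2}$. Theorem 2.4 then solves noisy $k$-parity in time $O_k(d^{C_0})$, with $C_0$ independent of $k$. ∎

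## A Detailed Proofs of the Regression Bounds

The drift in (1.1) has a Lipschitz constant independent of $d$, and $\mathbb E|X_t-X_s|^2\le Cd|t-s|$. With $\delta B_m=B_{t_{m+1}}-B_{t_m}$, it follows that
$$Y_m=f(X_{t_m})+I_m+\delta B_m/\Delta,\qquad\mathbb E|I_m|^2\le Cd\Delta\le Cd/N.\tag{A.1}$$
By (4.1), any $r$ orthonormal coordinates of $X_t$ fall outside $[-\log N,\log N]^r$ with probability at most $C/N$.

*Proof of Lemma 4.4.* Condition on $\hat U$, and put $P=\hat U^\top\hat U$ and $N'=\lfloor N/2\rfloor$. The function $\tilde g(y)=\hat Uf(\hat U^\top y)$ satisfies $|\tilde g|\le K$, $\|\tilde g\|_{C^\beta}\le C$ and $\hat U^\top\tilde g(\hat Ux)=Pf(Px)$. Its Taylor coefficients at the centres of the cubes form a matrix $c_*$ with
$$|c_*|^2\le CJ,\qquad\mathbb E|\tilde g(\hat UX_{t_m})-c_*^\top e_m|^2\le C(s^{2\beta}+1/N).$$
By (A.1), $\hat UY_m=c_*^\top e_m+q_m+\hat U\delta B_m/\Delta$, where $\mathbb E|q_m|^2\le C(\mathcal E(P)+s^{2\beta}+d/N)$. The normal equations become
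$$(\hat G+\lambda I)(\hat c-c_*)=-\lambda c_*+\operatorname{avg}e_mq_m^\top+\Xi,\qquad\Xi=\operatorname{avg}e_m(\hat U\delta B_m/\Delta)^\top.$$
Let $G=\mathbb E\hat G$. Orthogonality of martingale increments gives
$$\mathbb E|(G+\lambda I)^{-1/2}\Xi|^2\le rJ/(N'T).$$
Deterministically, $|(\hat G+\lambda I)^{-1/2}\operatorname{avg}e_mq_m^\top|^2\le\operatorname{avg}|q_m|^2$.

The matrix $(G+\lambda I)^{-1/2}(\hat G+\lambda I)(G+\lambda I)^{-1/2}$ is an average of $N'$ independent positive semidefinite matrices, each with mean $I$ and norm at most $C/\lambda$. By the matrix Chernoff inequality (Tropp 2012, Theorem 1.1), its smallest eigenvalue is at least $\frac12$, except with probability $Je^{-cN\lambda}\le C/N$. On that event,
$$|G^{1/2}(\hat c-c_*)|^2\le6\Big(\lambda|c_*|^2+\operatorname{avg}|q_m|^2+2|(G+\lambda I)^{-1/2}\Xi|^2\Big).$$
The projection $\pi_K$ does not increase the distance to $\tilde g$, and the loss is always at most $4K^2$. The conditional risk is therefore at most $C(\mathcal E(P)+s^{2\beta}+d/N+\lambda J)$. Since $J\le C(\log N/s)^r$, the lemma follows. ∎

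*Proof of Proposition 2.1.* For the upper bound, take a $1/N$-net of the matrices $U$ in operator norm. Take also an $N^{-\beta/(2\beta+r)}$-net of the admissible links, in the supremum norm on $[-\log N,\log N]^r$. By the entropy bound for smooth functions (van der Vaart and Wellner 2023, Section 2.7), the resulting class $\mathcal F$ of functions $U'^\top g'(U'\cdot)$ satisfies
$$\log|\mathcal F|\le C\big(d\log N+N^{r/(2\beta+r)}\log^rN\big).$$
It contains a function $\bar f$ with $\mathcal R(\bar f,f)\le CN^{-2\beta/(2\beta+r)}$.

Let $\|\cdot\|_N$ be the empirical norm over all paths and times, and let $\tilde f$ minimize $\|Y-f'\|_N$ over $f'\in\mathcal F$. Define $\mathfrak M(f')=\sum_{n,m}(f'-f)(X^{(n)}_{t_m})\cdot\delta B^{(n)}_m$. By (A.1),
$$\|\tilde f-f\|_N^2\le\|\bar f-f\|_N^2+2\|I\|_N\|\tilde f-\bar f\|_N+\frac2{NT}\big(\mathfrak M(\tilde f)-\mathfrak M(\bar f)\big).$$
For each $f'$, the variable $\exp\big(\mathfrak M(f')/4-NT\|f'-f\|_N^2/32\big)$ has mean one. Summing over $\mathcal F$ and applying Jensen's inequality gives
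$$\frac2{NT}\mathbb E\,\mathfrak M(\tilde f)\le\frac14\mathbb E\|\tilde f-f\|_N^2+\frac{8\log|\mathcal F|}{NT}.$$
Since $\mathbb E\,\mathfrak M(\bar f)=0$, we obtain
$$\mathbb E\|\tilde f-f\|_N^2\le C\big(\mathcal R(\bar f,f)+d/N+N^{-1}\log|\mathcal F|\big).$$
The inequality $e^{-x}\le1-x/2$ on $[0,1]$ shows that $\exp\big(N(\mathcal R(f',f)-2\|f'-f\|_N^2)/(8K^2)\big)$ has mean at most one for each $f'$. The same summation gives
$$\mathcal R(\tilde f,f)\le2\,\mathbb E\|\tilde f-f\|_N^2+8K^2N^{-1}\log|\mathcal F|,$$
which proves the upper bound.

For the lower bound, take $\rho=1$ and $f\equiv u$ with $|u|\le K$. These models belong to $\mathcal M_\nabla$. Even for continuously observed paths, the experiment has a sufficient statistic with law $\mathcal N(u,I_d/(NT))$. Given any estimator $\tilde f$ of finite risk, define $\tilde u=M^{-1}\sum_{m<M}\int\tilde f\,d\mathcal N(0,v_{t_m}I_d)$. By (4.1), $\mathbb E|\tilde u-u|^2\le C\,\mathcal R(\tilde f,f)$. The minimax risk for a Gaussian mean in a ball of radius $K$ is at least $c\min\{K^2,d/(NT)\}$, which is at least $cd/N$ because $d\le N$. ∎
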